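\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\bm{T}}
\newcommand{\V}{\bm{V}}
\newcommand{\rob}{\mathsf{rob}}
\newcommand{\nom}{\mathsf{nom}}
\newcommand{\out}{\mathrm{out}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Threshold Optimality for Proactive ICU Transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A patient who is likely to deteriorate in the ward can be moved to the Intensive Care Unit (ICU) ahead of time. Grand-Cl\'ement, Chan, Goyal and Escobar model this choice as a Markov Decision Process and prove that it is optimal to transfer exactly the patients whose severity score reaches some threshold. Their proof is an induction on the policies produced by value iteration, supported by a separate bound on the reward of each trajectory. We prove the same theorem, under the same assumptions, with three inequalities at the fixed point of the Bellman operator. We then give short, self-contained proofs of their two robust theorems: under factor matrix uncertainty a threshold policy remains optimal, and its threshold is at most the nominal one. The three inequalities also confine the optimal threshold to two consecutive values that can be read from the data.
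\end{abstract}

\section{Introduction.}
Early warning scores allow a hospital to admit a ward patient to the ICU before an emergency occurs. The simplest way to use such a score is to transfer the patient once it reaches a fixed level. \citet{GCGE} justify this rule in a Markov Decision Process (MDP) for one patient. Their main structural result, Theorem 3.4, states that some threshold policy is optimal. From it they deduce that a threshold policy is also optimal against the worst transition matrix in a factor matrix uncertainty set (Theorem 4.4), and that the robust threshold does not exceed the nominal one (Theorem 4.5).\footnote{Statement numbers and comparisons of proofs refer to the arXiv text of \citet{GCGE}. We have not consulted the proofs in the journal version.}

Their proof of the main result, the only one we know, has three parts. They bound the value of every policy by examining trajectories (Lemma 3.2 and Appendix B). They show by induction that each policy generated by value iteration is a threshold policy, splitting the transition probabilities at the previous threshold (Appendix E). Finally, they pass to the limit in the sequence of policies.

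Our goal is to show that these three steps can be dispensed with. The induction step needs only two facts about the value of a ward state. It is at least the reward of an immediate transfer, and at most the reward of an immediate recovery. Both facts hold at the fixed point, because the Bellman operator preserves them. Our contributions are the following.

\begin{itemize}
\item[] \textbf{Nominal policies.} We prove the main result in one paragraph (Theorem \ref{th:nom}). The only tool is the Bellman equation. The proof also covers the weaker hypothesis in Remark 3.5 of \citet{GCGE}.

\item[] \textbf{Robust policies.} We obtain both robust results from one further fixed point (Theorems \ref{th:rob} and \ref{th:comp}). The original proofs invoke the duality theorem and the robust maximum principle of \citet{GG}. Here the one inequality needed from that theory is proved directly.

\item[] \textbf{Location of the threshold.} The optimal threshold equals that of the one-step look-ahead rule or exceeds it by one (Corollary \ref{cor:loc}). Both cases occur.
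\end{itemize}

After reviewing earlier work, we treat the nominal problem in Section \ref{sec:nom} and the robust problem in Section \ref{sec:rob}. Section \ref{sec:ex} contains a small example.

\vspace{2mm}
\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and use bold letters for vectors and matrices. Inequalities between vectors hold entry by entry. Lipschitz constants refer to the maximum norm.

\subsection{Related work.}
We draw on two lines of research: (i) threshold policies in medical decision making and (ii) robust MDPs.

\paragraph{Threshold policies in medical decision making.}
The closest work is \citet{GCGE}. The model, the assumptions and the three theorems are theirs. So is the idea of comparing consecutive scores through a lower and an upper bound on the values, which appears inside their induction step. What we add is that this comparison can be made once, at the fixed point, with no prior knowledge of the shape of any policy. Deducing a threshold from a monotone value of waiting is a standard pattern in optimal stopping. For liver transplantation, \citet{AMSR} obtain control-limit policies from conditions that include a stochastic ordering of the rows of the transition matrix. No condition is placed here on which score a patient who stays in the ward moves to. The use of value bounds to rule out actions, which underlies Corollary \ref{cor:loc}, goes back to \citet{Mac}.

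\paragraph{Robust Markov Decision Processes.}
The robust Bellman operator is developed by \citet{Iye} and \citet{NEG}. Factor matrix uncertainty was introduced by \citet{Goh}, and its duality theory is due to \citet{GG}. \citet{GSW} simplify that theory by observing that one matrix solves the minimization problems of all states at once; see also \citet{GC}. Lemma \ref{lem:common} is this observation, and the proof of Theorem \ref{th:rob} specializes the usual verification argument to a stopping problem. We claim no novelty for either technique. That ambiguity leads to earlier treatment was shown by \citet{KSR} in a model of therapy initiation with relative entropy uncertainty sets.

\section{The nominal single-patient model.}\label{sec:nom}
We first recall the model of \citet{GCGE}.

\subsection{Description of the MDP.}

\paragraph{States and actions.}
A patient in the ward has a severity score $i\in[n]$. There are four terminal states: crash ($CR$), recovery ($RL$), death ($D$) and proactive transfer ($PT$). In each period spent in the ward, the decision-maker either transfers the patient or waits.

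\paragraph{Policies.}
A policy may be randomized and may depend on the history. For $\tau\in[n+1]$, the \emph{threshold policy} $\pi$ with threshold $\tau(\pi)=\tau$ transfers exactly when the current score is at least $\tau$.

\paragraph{Transitions.}
A transfer leads to $PT$. After waiting at score $i$, the next state is $j\in[n]\cup\{CR,RL,D\}$ with probability $T_{ij}$. Thus $\T$ is an $n\times(n+3)$ matrix whose rows are probability vectors. The nominal matrix is denoted by $\T^0$.

\paragraph{Rewards.}
Each period in the ward earns $r_W$. A terminal state $x$ earns $r_x$ once, and the process ends. As in \citet{GCGE}, rewards are nonnegative and $r_{RL}$ is the largest terminal reward. The discount factor is $\lambda\in(0,1)$. We write $V^{\pi,\T}_i$ for the expected discounted reward of $\pi$ from score $i$, and $R(\pi,\T)=\bm p_0^\top\V^{\pi,\T}$ for an initial distribution $\bm p_0$ on $[n]$.

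\medskip
An immediate transfer and an immediate recovery are worth, respectively,
\[
a=r_W+\lambda r_{PT}\qquad\text{and}\qquad b=r_W+\lambda r_{RL}\ \ge a.
\]
The probability of staying in the ward and the \emph{outside option} at score $i$ are
\[
s_i=\sum_{j=1}^n T_{ij},\qquad
\out(i)=T_{i,CR}\,r_{CR}+T_{i,RL}\,r_{RL}+T_{i,D}\,r_D .
\]
Both depend on $\T$. For $\V\in\R^n$, define the value of waiting and the Bellman operator by
\[
Q_i(\T,\V)=\sum_{j=1}^n T_{ij}V_j+\out(i),\qquad
F_{\T}(\V)_i=r_W+\lambda\max\{r_{PT},\,Q_i(\T,\V)\}.
\]
Each $Q_i(\T,\cdot)$ is nondecreasing and $1$-Lipschitz. Hence $F_{\T}$ is a $\lambda$-contraction, with a unique fixed point $\V^{\T}$. Let $\pi^{\T}$ be the stationary policy defined by
\begin{equation}\label{eq:greedy}
\pi^{\T}\text{ transfers at }i\iff Q_i(\T,\V^{\T})\le r_{PT}.
\end{equation}
It takes a maximizing action in the Bellman equation, so it is optimal from every score:
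\begin{equation}\label{eq:bellman}
\V^{\pi,\T}\le\V^{\T}=\V^{\pi^{\T},\T}\qquad\text{for every policy }\pi.
\end{equation}
This is the basic theorem on discounted MDPs \citep[Section 6.2]{Put}, and it needs neither of the assumptions below. Appendix \ref{app:bellman} recalls its proof.

We now state Assumptions 3.1 and 3.3 of \citet{GCGE}, the latter with its denominators cleared.

\begin{assumption}\label{as:rew}
$r_W/(1-\lambda)\le b$.
\end{assumption}
This reads $r_W+\lambda b\le b=r_W+\lambda r_{RL}$, so it says exactly that $b\le r_{RL}$.

\begin{assumption}\label{as:T}
For every $i\in[n-1]$, we have $\out(i+1)\le\out(i)$ and $b\,s_{i+1}\le a\,s_i$.
\end{assumption}

\subsection{The threshold theorem.}
The following is Theorem 3.4 of \citet{GCGE}.

\begin{theorem}\label{th:nom}
Under Assumptions \ref{as:rew} and \ref{as:T}, the optimal policy $\pi^{\T}$ is a threshold policy.
\end{theorem}

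\begin{proof}
If $\V\in[a,b]^n$, then $Q_i(\T,\V)$ is an average of numbers at most $r_{RL}$, because $b\le r_{RL}$. So the contraction $F_{\T}$ maps the closed box $[a,b]^n$ into itself, and its fixed point $\V^{\T}$ lies in this box. Together with Assumption \ref{as:T}, this gives, for $i\in[n-1]$,
\begin{equation}\label{eq:chain}
Q_{i+1}(\T,\V^{\T})\ \le\ b\,s_{i+1}+\out(i+1)\ \le\ a\,s_i+\out(i)\ \le\ Q_i(\T,\V^{\T}).
\end{equation}
By \eqref{eq:greedy}, if $\pi^{\T}$ transfers at $i$, then it transfers at $i+1$.
\end{proof}

In words, the most optimistic estimate of waiting at score $i+1$ is no better than the most pessimistic estimate of waiting at score $i$.

\begin{remark}[A weaker hypothesis]
Assumption \ref{as:T} is used only for the middle inequality of \eqref{eq:chain}. That inequality is precisely the weaker condition in Remark 3.5 of \citet{GCGE}. It can replace Assumption \ref{as:T} throughout this paper.
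\end{remark}

The same inequalities nearly determine the threshold. Let $k(\T)$ be the least $i\in[n]$ with $a\,s_i+\out(i)\le r_{PT}$, or $n+1$ if there is none. This is the first score at which transferring now is at least as good as waiting one period and then transferring.

\begin{corollary}\label{cor:loc}
Under Assumptions \ref{as:rew} and \ref{as:T}, we have $k(\T)\le\tau(\pi^{\T})\le k(\T)+1$.
\end{corollary}

\begin{proof}
Write $k=k(\T)$. For $i<k$ we have $Q_i(\T,\V^{\T})\ge a\,s_i+\out(i)>r_{PT}$, so $\pi^{\T}$ waits at $i$. If $k<n$, then \eqref{eq:chain} gives $Q_{k+1}(\T,\V^{\T})\le a\,s_k+\out(k)\le r_{PT}$, so $\pi^{\T}$ transfers at $k+1$. If $k\ge n$, the upper bound is trivial.
\end{proof}

\section{The robust single-patient model.}\label{sec:rob}
We now let the transition matrix range over a set $\U$. An \emph{optimal robust policy} maximizes $\inf_{\T\in\U}R(\pi,\T)$ over all policies $\pi$.

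\subsection{Factor matrix uncertainty.}
Fix weights $u_i^\ell\ge0$, for $i\in[n]$ and $\ell\in[m]$, with $\sum_\ell u_i^\ell=1$. Fix also nonempty compact sets $\W^1,\dots,\W^m$ of probability vectors in $\R^{n+3}$. The associated \emph{factor matrix uncertainty set} is
\[
\U=\Big\{\T\ \Big|\ T_{ij}=\sum_{\ell=1}^m u_i^\ell w_{\ell,j}\ \text{ for all }i,j,\quad \bm w_1\in\W^1,\dots,\bm w_m\in\W^m\Big\}.
\]
\citet{GCGE} also take the sets $\W^\ell$ to be convex, which we do not need. Their Assumption 4.1 is the following.

\begin{assumption}\label{as:U}
Assumption \ref{as:T} holds for each $\T\in\U$.
\end{assumption}

We use the form of $\U$ only through the next property, whose role was identified by \citet{GSW}.

\begin{lemma}[Common minimizer]\label{lem:common}
For every $\V\in\R^n$ there is $\T^*\in\U$ such that $Q_i(\T^*,\V)\le Q_i(\T,\V)$ for all $i\in[n]$ and all $\T\in\U$.
\end{lemma}

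\begin{proof}
With $\bm z=(V_1,\dots,V_n,r_{CR},r_{RL},r_D)$ we have $Q_i(\T,\V)=\sum_\ell u_i^\ell\,\bm w_\ell^\top\bm z$. Choose each $\bm w_\ell$ to minimize $\bm w_\ell^\top\bm z$ over $\W^\ell$.
\end{proof}

\subsection{Structure of optimal robust policies.}
The map $\V\mapsto\big(\min_{\T\in\U}F_{\T}(\V)_i\big)_{i\in[n]}$ is an entrywise minimum of $\lambda$-contractions, so it is a $\lambda$-contraction. Let $\V^{\rob}$ be its fixed point. By Lemma \ref{lem:common}, there is $\T^{\rob}\in\U$ with
\begin{equation}\label{eq:worst}
Q_i(\T^{\rob},\V^{\rob})\le Q_i(\T,\V^{\rob})\qquad\text{for all }i\in[n],\ \T\in\U.
\end{equation}
Thus $\T^{\rob}$ attains all $n$ minima at $\V^{\rob}$, and $F_{\T^{\rob}}(\V^{\rob})=\V^{\rob}$. In other words, $\V^{\rob}=\V^{\T^{\rob}}$. We set
\[
\pi^{\rob}=\pi^{\T^{\rob}},\qquad \pi^{\nom}=\pi^{\T^0}.
\]
The next statement is Theorem 4.4 of \citet{GCGE}.

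\begin{theorem}\label{th:rob}
Under Assumptions \ref{as:rew} and \ref{as:U}, $\pi^{\rob}$ is a threshold policy, and it is an optimal robust policy for every initial distribution.
\end{theorem}

\begin{proof}
Theorem \ref{th:nom}, applied to $\T^{\rob}$, shows that $\pi^{\rob}$ is a threshold policy. We claim that
\begin{equation}\label{eq:guarantee}
\V^{\pi^{\rob},\T}\ge\V^{\rob}\qquad\text{for all }\T\in\U.
\end{equation}
Let $\bm d=\V^{\pi^{\rob},\T}-\V^{\rob}$. If $\pi^{\rob}$ transfers at $i$, both values equal $a$, so $d_i=0$. If it waits at $i$, then \eqref{eq:worst} gives
\[
d_i=\lambda\big(Q_i(\T,\V^{\rob}+\bm d)-Q_i(\T^{\rob},\V^{\rob})\big)\ \ge\ \lambda\sum_{j=1}^nT_{ij}d_j .
\]
If the least entry $\delta$ of $\bm d$ were negative, this would give $\delta\ge\lambda\delta$, which is impossible. This proves \eqref{eq:guarantee}. For any policy $\pi$, \eqref{eq:bellman} and \eqref{eq:guarantee} now yield
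\[
\inf_{\T\in\U}R(\pi,\T)\ \le\ R(\pi,\T^{\rob})\ \le\ \bm p_0^\top\V^{\rob}\ \le\ \inf_{\T\in\U}R(\pi^{\rob},\T).\qedhere
\]
\end{proof}

It remains to compare the thresholds, which is Theorem 4.5 of \citet{GCGE}. There $\U$ is a region of deviations from the nominal matrix, and the proof uses $\T^0\in\U$. We state this hypothesis explicitly.

\begin{theorem}\label{th:comp}
Under Assumptions \ref{as:rew} and \ref{as:U}, we have $\tau(\pi^{\rob})=\min_{\T\in\U}\tau(\pi^{\T})$. In particular, $\tau(\pi^{\rob})\le\tau(\pi^{\nom})$ when $\T^0\in\U$.
\end{theorem}

\begin{proof}
Let $\T\in\U$. By \eqref{eq:guarantee} and \eqref{eq:bellman}, $\V^{\rob}\le\V^{\pi^{\rob},\T}\le\V^{\T}$. Together with \eqref{eq:worst}, this gives
\[
Q_i(\T^{\rob},\V^{\rob})\le Q_i(\T,\V^{\rob})\le Q_i(\T,\V^{\T}).
\]
By \eqref{eq:greedy}, $\pi^{\rob}$ transfers wherever $\pi^{\T}$ does. The minimum is attained at $\T^{\rob}$.
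\end{proof}

Combined with Corollary \ref{cor:loc}, this shows that the robust threshold is $k$ or $k+1$, where $k=\min_{\T\in\U}k(\T)$.

\begin{remark}[Ties]
Optimal policies need not be unique, so a comparison of thresholds requires a convention. Rule \eqref{eq:greedy} transfers at a tie, whereas the proofs of \citet{GCGE} wait. To follow their convention, make the inequality in \eqref{eq:greedy} strict. Theorems \ref{th:nom}, \ref{th:rob} and \ref{th:comp} then hold with the same proofs.
\end{remark}

\section{A numerical example.}\label{sec:ex}
We show that both cases of Corollary \ref{cor:loc} occur, and that the robust threshold can be strictly below the nominal one. Take $n=2$, $\lambda=1/2$, $r_{RL}=8$, $r_{PT}=4$ and $r_W=r_{CR}=r_D=0$, so that $a=2$ and $b=4$. With columns in the order $1,2,CR,RL,D$, let
\[
\T(p)=\begin{pmatrix}1/4&0&0&3/4&0\\ 1/8&0&7/8-p&p&0\end{pmatrix},\qquad
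\U=\{\T(p)\mid 0.40\le p\le0.45\}.
\]
This is a factor matrix uncertainty set with one factor per row. The assumptions hold, since $b\le r_{RL}$, $\out(2)=8p\le6=\out(1)$ and $b\,s_2=a\,s_1=1/2$.

For every matrix in $\U$ we have $a\,s_1+\out(1)=6.5>4$ and $a\,s_2+\out(2)\le3.85<4$, so $k(\T(p))=2$. It is optimal to wait at score $1$, whose value solves $V_1=\frac12(V_1/4+6)$. Hence $V_1=24/7$, and the value of waiting at score $2$ is $Q_2=3/7+8p$. This is above $4$ at $p=0.45$ and below $4$ at $p=0.40$, so the optimal thresholds are $3$ and $2$, respectively. For $\T^0=\T(0.45)$, Theorem \ref{th:comp} gives $\tau(\pi^{\rob})=2<3=\tau(\pi^{\nom})$.

\section{Conclusions and discussion.}
The threshold theorem of \citet{GCGE} rests on two facts. Their first assumption keeps the optimal values in $[a,b]$, and their second orders the values of waiting for any vector in that range. The robust theorems follow because one matrix of the uncertainty set is worst for all scores at once.

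The proof also shows how strong the second assumption is: it settles the decision at all scores but one before the Bellman equation is solved. Like the original theorems, our results concern a single patient, with congestion represented only through the rewards. They do not address thresholds that depend on the number of free ICU beds.

\appendix
\section{Proof of the optimality principle \eqref{eq:bellman}.}\label{app:bellman}
We include the textbook argument for completeness. Extend $\V=\V^{\T}$ to the terminal states by $V_x=r_x$. Run any policy $\pi$ from score $i$. Let $i_t$ be the state at time $t$, and let $\sigma\le\infty$ be the time at which a terminal state is reached. Writing $t\wedge\sigma=\min\{t,\sigma\}$, put
\[
X_t=\sum_{0\le h<t\wedge\sigma}\lambda^h r_W+\lambda^{t\wedge\sigma}\,V_{i_{t\wedge\sigma}}.
\]
At a score $j$, the reward $r_W$ plus $\lambda$ times the expected next value is $r_W+\lambda r_{PT}$ after a transfer, and $r_W+\lambda Q_j(\T,\V)$ after waiting. The larger of these is $V_j$. Hence $\E[X_{t+1}]\le\E[X_t]$, with equality if $\pi$ always takes a maximizing action. The variables $X_t$ are uniformly bounded and converge to the total discounted reward, and $X_0=V_i$. Therefore $V_i^{\pi,\T}\le V_i$, with equality for $\pi^{\T}$ under either convention for ties. \qed

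\end{document}
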